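\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\def\remark#1{\medskip\noindent{\bf Remark #1\ }}
\def\tr{\mathrm{tr}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\op{\mathrm{op}}
\def\K{\mathcal K}
\def\N{\mathcal N}
\def\LL{\mathcal L}
\def\e{{\bf e}}
\def\one{{\bf 1}}
\def\jj{{\bf j}}
\def\cp{\mathop{\rightarrow}\limits^{p}}
\def\cd{\mathop{\rightarrow}\limits^{d}}

\title{\bf Sharp Dimension Limits for Scalar-Invariant Tests of High-Dimensional Regression Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Feng (2015) standardized the predictors in the statistic of Zhong and Chen (2011) by their sample variances, and justified the resulting test when $p^2/\tr(R^2)=o(n^2)$, where $R$ is the correlation matrix. We determine how far this condition can be relaxed in the same factor model, whose mixed moments factorize only up to order eight. We keep Feng's other conditions and take independent errors with four moments. The size and the local power formula remain valid when $p^2/\tr(R^2)=o(n^8)$. The normal limit holds under all local alternatives when $p^2/\tr(R^2)=O(n^7)$. An example with standard normal marginals shows that neither rate can be improved. Leaving four observations out of the variance estimators extends the range to $\log p=o(n)$, and no procedure can go further in general. For every $c>0$ we construct models with $p\le e^{cn}$, and moment bounds depending on $c$, over which every test has trivial minimax power although the known-variance test is consistent.

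\vspace{0.2cm}\noindent{\bf Keywords}: Factor model; Large $p$, small $n$; Minimax lower bound; Phase transition; Scale-invariant; $U$-statistics.
\end{abstract}

\section{Introduction}
When a regression has more predictors than observations, the $F$-test cannot be used to decide whether the predictors matter as a group. Goeman, Finos and van Houwelingen (2011) and Zhong and Chen (2011) developed sum-of-squares tests for this situation. Their conclusions depend on the units of the predictors, so Feng (2015) divided each coordinate of the Zhong--Chen statistic by a sample variance. The Zhong--Chen test needs no relation between the dimension $p$ and the sample size $n$. Feng's test was justified under $p^2/\tr(R^2)=o(n^2)$, which means $p=o(n^2)$ for uncorrelated predictors, and a bias correction was expected to be necessary beyond that range.

Similar restrictions are familiar in tests for means. Jiang and Li (2021) showed, for normal data, that the same condition is sharp for the statistic of Srivastava and Du (2008). Feng et al.\ (2015) and Gregory et al.\ (2015) reached $p=o(n^3)$ and $p=o(n^6)$ by correcting the mean of their statistics. Park and Ayyala (2013) and Feng and Sun (2015) used leave-out variance estimators, and stated their two-sample results without an upper bound on $p$. Zhou and Yin (2026) studied the effect of standardization on spectral statistics when $p$ is proportional to $n$. Feng's regression statistic has mean exactly zero under the null hypothesis, so the mean shift that limits the Srivastava--Du statistic is absent. As far as we know, neither its true range in the model for which it was proposed nor the range attainable by an arbitrary test in that model has been determined.

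We find both ranges. Under Feng's remaining conditions, the exponent $2$ can be raised to $8$ for size and power, and to $7$ for asymptotic normality under all local alternatives. Both exponents are optimal. The reason is that dividing by a sample variance replaces an observation $x$, roughly, by $x-x^3/n+x^5/n^2-\cdots$. The factor model of Bai and Saranadasa (1996) controls covariances between third powers of different predictors, but not between fifth powers. A common factor can therefore hide in the fifth moments, and standardization exposes it. If moments factorize up to order $4h$, $h\ge2$, the two exponents become $4h$ and $4h-1$. A leave-out statistic avoids this obstruction and is valid for $\log p=o(n)$. Finally, we prove a lower bound against all tests when $\log p$ is a small multiple of $n$. Verzelen (2012) found other impossibility phenomena in ultra-high-dimensional regression with Gaussian designs. Ours is caused by the unknown scales alone, since it disappears when the variances of the predictors are supplied.

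Section 2 defines the statistics and gives the positive results. Section 3 presents the two examples that show their sharpness. The proofs are collected in the Appendix.

\section{Test Statistics}
We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, from the model
\[
Y_i=\alpha_0+X_i'\beta+\varepsilon_i,
\]
and test $H_0:\beta=\beta_0$. The error is independent of $X_i$ and has a fixed distribution with mean zero, variance $\sigma^2>0$ and finite fourth moment. Let $\Sigma=\cov(X_i)$ be positive definite, $D=\mathrm{diag}(\Sigma)$ and $R=D^{-1/2}\Sigma D^{-1/2}$. Fix an integer $h\ge2$. We assume that $X_i=\mu+\Gamma z_i$, where $z_i\in\mathbb R^m$, $m\ge p$, and
\begin{equation}\label{model}
\begin{gathered}
E(z_i)=0,\quad \cov(z_i)=I_m,\quad E(z_{il}^4)=m_4,\quad E(z_{il}^8)=m_8,\quad E(z_{il}^{4h})\le C,\\
E(z_{il_1}^{j_1}\cdots z_{il_q}^{j_q})=E(z_{il_1}^{j_1})\cdots E(z_{il_q}^{j_q})
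\end{gathered}
\end{equation}
for distinct $l_1,\dots,l_q$ and $j_1+\dots+j_q\le4h$. The case $h=2$ is the model of Zhong and Chen (2011) and Feng (2015). We also use their conditions
\begin{itemize}
\item[(C1)] $p\to\infty$ as $n\to\infty$;
\item[(C2)] $\tr(R^4)=o(\tr^2(R^2))$.
\end{itemize}
Write $\delta=\beta-\beta_0$ and $r=\{\tr(R^2)\}^{1/2}$. The local alternatives, which include $H_0$, are
\begin{equation}\label{local}
\delta'\Sigma\delta=o(1),\qquad \delta'\Sigma D^{-1}\Sigma D^{-1}\Sigma\delta=o(r^2/n).
\end{equation}

Let $\Delta_i=Y_i-X_i'\beta_0$, and let $\hat\sigma^2$ be their sample variance. Let $D_S$ be the diagonal matrix of sample variances of the predictors, with the convention $0^{-1}=0$. Put $P_n^q=n!/(n-q)!$, let $\sum^*$ run over distinct indices, and set
\[
H=H(i_1,i_2,i_3,i_4)=\tfrac12(X_{i_1}-X_{i_2})'D_S^{-1}(X_{i_3}-X_{i_4}).
\]
Feng's statistic and estimator of $\tr(R^2)$ are
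\begin{equation}\label{stat}
T_n=\frac1{2P_n^4}\sum^*H\,(\Delta_{i_1}-\Delta_{i_2})(\Delta_{i_3}-\Delta_{i_4}),\qquad
\hat r^2=\frac1{P_n^4}\sum^*H^2 .
\end{equation}
Feng writes the summand of $\hat r^2$ as $2H(i_1,i_2,i_3,i_4)H(i_3,i_2,i_1,i_4)$. The two forms agree, as one sees by squaring and summing the identity $H(1,2,3,4)-H(3,2,1,4)=H(1,3,2,4)$. The test rejects when
\[
S_n=nT_n/(\sqrt2\,\hat r\hat\sigma^2)\ge z_\alpha,
\]
the upper $\alpha$ quantile of $N(0,1)$.

Two quantities govern its behaviour:
\[
\nu=\frac{n\|D^{-1/2}\Sigma\delta\|^2}{r},\qquad \kappa=\frac{p}{n^{2h}r}.
\]
By the Cauchy--Schwarz inequality, $\|D^{-1/2}\Sigma\delta\|^4$ is at most the product of the two left sides in (\ref{local}). Hence $\nu=o(\sqrt n)$ under local alternatives.

Let $H^0$, $T_n^0$ and $\hat r_0$ be the known-variance versions, with $D$ in place of $D_S$. We use the following published results, applied to $D^{-1/2}X_i$. Under (\ref{model}), (C1), (C2) and (\ref{local}),
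\begin{equation}\label{oracle}
\frac{nT_n^0/r-\nu}{\sqrt2\,\sigma^2}\cd N(0,1),\qquad \frac{\hat r_0}{r}\cp1 .
\end{equation}
The first limit is due to Zhong and Chen (2011), and the second to Chen, Zhang and Zhong (2010).

\begin{thm}\label{th1}
Assume (\ref{model}) and $\delta'\Sigma\delta=O(1)$. Then, for any $p$ and $R$,
\begin{equation}\label{bounds}
\frac nr(T_n-T_n^0)=O_p\Big(\sqrt{\kappa(1+\nu)}+\kappa+\frac{1+\nu}{\sqrt n}\Big),\qquad
\frac{\hat r-\hat r_0}{r}=O_p\Big(\sqrt\kappa+\kappa+\frac1{\sqrt n}\Big).
\end{equation}
If (C1), (C2) and (\ref{local}) also hold, then:
\begin{itemize}
\item[(i)] if $p^2/\tr(R^2)=o(n^{4h})$, then $\hat r/r\cp1$ and
$P(S_n\ge z_\alpha)-\Phi\{-z_\alpha+\nu/(\sqrt2\sigma^2)\}\to0$;
\item[(ii)] if $p^2/\tr(R^2)=O(n^{4h-1})$, then $(nT_n/r-\nu)/(\sqrt2\sigma^2)\cd N(0,1)$.
\end{itemize}
\end{thm}

\remark 1 Take $h=2$. Part (ii) is Theorem 1 of Feng (2015) with $o(n^2)$ replaced by $O(n^7)$. Part (i) gives Proposition 1 and the power formula of that paper with $o(n^2)$ replaced by $o(n^8)$. No bias correction and no further moment of the predictors is needed. Since $\tr(R^2)\ge p$, the conditions hold for every $R$ when $p=O(n^7)$ and $p=o(n^8)$, respectively.

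\medskip
Next we apply the leave-out device of Park and Ayyala (2013) and Feng and Sun (2015). Define $\tilde T_n$ and $\tilde r$ by (\ref{stat}), but compute $D_S$ in each summand from the $n-4$ observations other than $i_1,\dots,i_4$. These statistics are still invariant to shifts and scalar transformations.

\begin{pro}\label{pr1}
Assume (\ref{model}) with $h=2$, $\delta'\Sigma\delta=O(1)$ and $\log p=o(n)$. Then (\ref{bounds}) holds for $\tilde T_n$ and $\tilde r$ with $\kappa$ replaced by zero. Under (C1), (C2) and (\ref{local}), the conclusions of Theorem \ref{th1}(i) and (ii) therefore hold for the leave-out statistics.
\end{pro}

\section{Examples}
The dimensions at which failure occurs are too large for a useful simulation, so we study two examples analytically. The first concerns $T_n$, and the second concerns all procedures.

Let $\varphi$ be the standard normal density. Let $g\varphi$ be a multiple of the Legendre polynomial of degree $2h+1$ on $[-1,1]$, and zero elsewhere. We choose the multiple so that $|g|\le1$ and
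\begin{equation}\label{gdef}
\int z^jg\varphi\,dz=0\quad(0\le j\le2h),\qquad \gamma:=(-1)^h\int z^{2h+1}g\varphi\,dz>0 .
\end{equation}
For each observation, draw an unobserved fair sign $\xi$. Given $\xi$, draw $z_1,\dots,z_{p-1}$ independently from the density $(1+\xi g)\varphi$. Let $z_p$ and $\varepsilon$ be further independent $N(0,1)$ variables, and put
\begin{equation}\label{example}
X_k=\sqrt{1-\varrho}\,z_k+\sqrt\varrho\,z_p\quad(k<p),\qquad X_p=z_p,\qquad \delta=(0,\dots,0,\theta)'.
\end{equation}
Every $z_k$ and every predictor is standard normal. A monomial of degree at most $4h$ has at most one exponent above $2h$, so (\ref{gdef}) implies (\ref{model}). Set $b=\binom{2h}{h}\gamma^2$.

\begin{thm}\label{th2}
In (\ref{example}), let $p\ge n^3$, $\varrho\in\{0,(np)^{-1/2}\}$ and $0\le\theta\to0$. Then (C1), (C2) and (\ref{local}) hold, $r^2\sim p$, and
\begin{align*}
nT_n/r&=\nu+\sqrt2\,Z_n+2\gamma\sqrt{\kappa\nu}\,\zeta_n+b\kappa(\zeta_n^2-1)+o_p(1+\kappa),\\
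\hat r^2/r^2&=(1+b^2\kappa^2)\{1+o_p(1)\},
\end{align*}
where $(Z_n,\zeta_n)\cd(Z,\zeta)\sim N(0,I_2)$. If $\varrho=(np)^{-1/2}$, then $\nu=\sqrt n\,\theta^2\{1+o(1)\}$.
\end{thm}

Thus the terms $\sqrt{\kappa\nu}$ and $\kappa$ in (\ref{bounds}) are both attained. We describe three cases for $h=2$. The same statements hold with $n^{4h}$ and $n^{4h-1}$ in general.
\begin{itemize}
\item[(i)] Let $\varrho=\theta=0$, so that $\Sigma=I_p$ and $H_0$ holds. If $p/n^8\to\kappa_0^2\in(0,\infty)$, then $\hat r$ is not ratio consistent and
\[
S_n\cd\frac{\sqrt2\,Z+b\kappa_0(\zeta^2-1)}{\sqrt{2(1+b^2\kappa_0^2)}},
\]
which is not normal. If $p/n^8\to\infty$, the limit is $(\chi_1^2-1)/\sqrt2$. Nominal sizes $0.05$ and $0.001$ then become about $0.068$ and $0.020$. So $o(n^8)$ cannot be replaced by $O(n^8)$.
\item[(ii)] Let $p/n^8\to\infty$ and $\varrho=(np)^{-1/2}$. Choose $\theta\to0$ so that $\nu\to\infty$ and $\nu=o(\kappa)$. Then $S_n$ has the same limit $(\chi_1^2-1)/\sqrt2$ as under $H_0$, and the power tends to the size. The Zhong--Chen test has power tending to one by (\ref{oracle}), because $D=I_p$. Standardization can therefore remove all power even when the variances are equal.
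\item[(iii)] Let $p/n^7\to\infty$ and $\varrho=(np)^{-1/2}$. Then $\kappa\sqrt n\to\infty$, and we can let $\theta\to0$ so slowly that $\kappa\nu\to\infty$. Every subsequential limit of $(nT_n/r-\nu)/(\sqrt{\kappa\nu}+\kappa)$ is a nonconstant polynomial in $\zeta$. Hence $|nT_n/r-\nu|\cp\infty$, and $O(n^7)$ cannot be replaced by any larger order.
\end{itemize}

The second example shows that no choice of statistic extends Proposition \ref{pr1} to $\log p\le cn$ for a universal constant $c>0$.

\begin{thm}\label{th3}
Let $\varepsilon_i\sim N(0,1)$ and $\beta_0=0$. For every $c>0$ there are constants $m_4,m_8$, dimensions $p\le e^{cn}$ for large $n$, and finite sets $\mathcal P_n,\mathcal Q_n$ of distributions of $X_1$ with the following properties. All these distributions satisfy (\ref{model}) with independent, uniformly bounded factors, and (C1) and (C2) hold uniformly.
\begin{itemize}
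\item[(i)] Each $P\in\mathcal P_n$ has an alternative $\beta_P$, with one nonzero coordinate, such that (\ref{local}) and $\nu\asymp n^{1/12}$ hold uniformly in $P$. Nevertheless, every sequence of tests $\Psi_n$ satisfies
\[
\min_{P\in\mathcal P_n}E_{P,\beta_P}\Psi_n\le\max_{P\in\mathcal P_n}E_{P,0}\Psi_n+o(1).
\]
\item[(ii)] Under $H_0$, every estimator $\hat V_n$ satisfies
\[
\max_{P\in\mathcal Q_n}P\{\hat V_n/\tr(R^2)\notin[1/2,2]\}\ge1/2-o(1).
\]
\end{itemize}
\end{thm}

\remark 2 By (\ref{oracle}), the known-variance test has asymptotic size $\alpha$ and power tending to one over $\mathcal P_n$. The variances in $\mathcal P_n$ are extremely unequal, but a scalar-invariant test cannot see this. After all predictors are rescaled to variance one, the Zhong--Chen test is consistent, while the bound in (i) still applies to every scalar-invariant test.

\section{Appendix}
\subsection{Preliminary Lemmas}
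By invariance we take $\mu=0$, $\alpha_0=0$ and $D=I_p$, and write $x_i$ for $X_i$. The rows of $\Gamma$ then have norm one. For a generic observation, $\Delta=\eta+\varepsilon$ with $\eta=a'z$ and $\|a\|^2=\delta'\Sigma\delta\le C$. Put $d=E(x\Delta)=\Gamma a$ and $\tau=p/n^{2h}$, so that $r\nu=n\|d\|^2$ and $r\kappa=\tau$. The indices $k,l$ refer to predictors. Positive constants $c,C$ may change from line to line, $n$ is large, and $\|\cdot\|_2$ is the $L^2$ norm.

For an $\mathbb R^p$-valued function $f$ of one observation, define
\[
\K(f)=nE(f)E(f)'+\cov(f),\qquad \N(f)=\|\K(f)\|_F^{1/2},\qquad \LL(f)=\max_k\K(f)_{kk}^{1/2}.
\]
The Frobenius norm is monotone on positive semidefinite matrices. Therefore
\begin{gather*}
\N(f_1+f_2)^2\le2\N(f_1)^2+2\N(f_2)^2,\\
\N(f)^2\le n\|Ef\|^2+\|Eff'\|_F\le(n+1)E\|f\|^2 .
\end{gather*}

\begin{lem}\label{l1}
Let $P=(P_k(x_k))_{k\le p}$, where the $P_k$ are polynomials with bounded coefficients and $EP=0$. Then
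(a) $\|EPP'\|_F\le Cr$ if their degrees are at most $2h$;
(b) $\|E\Delta^2PP'\|_F\le Cr$ if their degrees are at most $2h-1$;
(c) $\|E\Delta P\|^2\le Cr$ if their degrees are at most $2h+1$.
\end{lem}
{\it Proof.} Let $G_i=(\Gamma_{kt}^i)$ for $i\ge1$. For any vector $v$,
\[
\|G_i'v\|^2\le\sum_{t_1,\dots,t_i}\Big(\sum_kv_k\Gamma_{kt_1}\cdots\Gamma_{kt_i}\Big)^2=\sum_{k,l}v_kv_lR_{kl}^i .
\]
Thus $\|G_iG_i'\|_F\le r$, and H\"older's inequality for Schatten norms gives $\|G_iAG_j'\|_F\le r\|A\|_\op$.

By (\ref{model}), the joint cumulant of $u$ copies of $\eta$, $i$ copies of $x_k$ and $j$ copies of $x_l$ is $\sum_t\chi_ta_t^u\Gamma_{kt}^i\Gamma_{lt}^j$ when $u+i+j\le4h$. Here $\chi_t$ is the cumulant of $z_t$ of order $u+i+j$. All these joint cumulants are bounded. In particular, $Ex_k^{4h}$ and $E\eta^{4h}$ are bounded.

Expand $E\{\eta^u(x_k^i-Ex_k^i)(x_l^j-Ex_l^j)\}$, $u\in\{0,2\}$, as a sum of products of cumulants over partitions of the factors. Because of the centering, a partition survives only if some block joins a copy of $x_k$ to a factor of another kind, and the same holds for $x_l$. If a block contains copies of both, its cumulant is the $(k,l)$ entry of some $G_{i'}AG_{j'}'$ with $A$ diagonal and bounded. Otherwise, one block joins an $\eta$ to copies of $x_k$ and another joins the second $\eta$ to copies of $x_l$. The product of their cumulants has the same form, with $A$ of rank one and of bounded norm. The other blocks contribute bounded factors. This proves (a) and (b), as $E\Delta^2PP'=E\eta^2PP'+\sigma^2EPP'$.

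In (c), $E\Delta P=E\eta P$, and each surviving partition has a block joining $\eta$ to copies of $x_k$. Its cumulant is the $k$th entry of some $G_i\tilde a$ with $\|\tilde a\|\le C$, and $\|G_i\|_\op^2\le r$. \hfill$\Box$

\medskip
In particular, $\N(x)^2=r$ and $\N(x\Delta)^2\le Cr(1+\nu)$.

We next write the reciprocal of a sample variance as a mixture of products. This is a centered version of the Laplace transform device for self-normalized sums; see Fuchs, Joffe and Teugels (2002). For $\omega=(s,t)\in(0,\infty)\times\mathbb R$, put
\[
\lambda^2=s^2+t^2,\qquad W(x)=(sx-t)^2,\qquad \phi(x)=e^{-W(x)/n},\qquad d\omega=2\pi^{-1/2}s\,ds\,dt .
\]
Let $I\subset\{1,\dots,n\}$ have $n'\ge n-4$ elements, and let $\Pi_k^I=\prod_{i\in I}\phi(x_{ik})$. If $(x_{ik})_{i\in I}$ has mean $\bar x$ and variance $v>0$, with divisor $n'$, then $\Pi_k^I=\exp[-(n'/n)\{s^2v+(s\bar x-t)^2\}]$. Hence
\begin{equation}\label{laplace}
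\int\Pi_k^I\,d\omega=(n/n')^{3/2}v^{-1},\qquad\text{and also}\qquad\int s^{2j}e^{-\lambda^2}d\omega=j!\,.
\end{equation}

Write $\phi_k=\phi(x_k)$ and $\bar\phi_k=E\phi_k$. Since $EW(x_k)=\lambda^2$ and $EW(x_k)^2\le C\lambda^4$, we have $\bar\phi_k=1-\lambda^2/n+O(\lambda^4/n^2)$ and $\var(\phi_k)\le C\lambda^4/n^2$. Fix $c_1>0$ so small that, on $\Omega=\{\lambda^2\le c_1n\}$,
\begin{equation}\label{phi}
\bar\phi_k\ge1/2,\qquad \bar\phi_k^2+2\var(\phi_k)\le1-\lambda^2/n .
\end{equation}
The symbol $C_\omega$ denotes a bound of the form $C(1+\lambda)^C$.

By the Paley--Zygmund inequality, $P\{W(x_k)\ge\lambda^2/2\}\ge c$. The set $\{x:W(x)<\lambda^2/2\}$ is an interval. So the Dvoretzky--Kiefer--Wolfowitz inequality gives an event $E_k$, with $P(E_k^c)\le2e^{-cn}$, on which $\Pi_k^I\le e^{-c\lambda^2}$ for all $\omega$ and all such $I$. On $E_k$ we have $v>0$ and
\begin{equation}\label{tail}
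\int_{\Omega^c}\Pi_k^I\,d\omega\le Ce^{-cn}.
\end{equation}

For $2\le q\le4$, with $f(i)$ the value of $f$ at observation $i$, define
\[
U_\omega[f_1,\dots,f_q]=\frac1{P_n^q}\sum^*\sum_{k=1}^pf_{1k}(i_1)\cdots f_{qk}(i_q)\prod_{i\notin\{i_1,\dots,i_q\}}\phi(x_{ik}).
\]
Define $U[f_1,\dots,f_q]$ in the same way without the last product.

\begin{lem}\label{l2}
Let $B=n^{-q/2}\N(f_1)\N(f_2)\prod_{j>2}\LL(f_j)$. Then $\|U\|_2\le CB$, and for $\omega\in\Omega$,
\[
\|U_\omega-e^{-\lambda^2}U\|_2\le C_\omega e^{-\lambda^2/4}n^{-1/2}B .
\]
Moreover, if $Ef=0$, $|I|\ge n-4$ and $i,j\notin I$ are distinct, then
\begin{equation}\label{single}
\Big\|\sum_kf_k(i)f_k(j)(\Pi_k^I-e^{-\lambda^2})\Big\|_2\le C_\omega e^{-\lambda^2/4}n^{-1/2}\N(f)^2 .
\end{equation}
\end{lem}
{\it Proof.} By multilinearity, we may assume that $u$ of the functions are centered and the others are constant. Expand the product using $\phi_k=\bar\phi_k+(\phi_k-\bar\phi_k)$. The terms with $j$ centered factors $\phi_k-\bar\phi_k$ form $\binom{n-q}{j}$ times a completely degenerate $U$-statistic of order $u+j$. These statistics are orthogonal. With $V_{kl}=\cov(\phi_k,\phi_l)$, the $j$th term has second moment at most
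\[
\binom{n-q}{j}^2\binom{n}{u+j}^{-1}n^{u-q}\sum_{k,l}(\bar\phi_k\bar\phi_l)^{n-q-j}|V_{kl}|^j\prod_{i=1}^q|\K(f_i)_{kl}| .
\]
We have
\[
\binom{n-q}{j}\Big/\binom{n}{u+j}\le\binom{u+j}{u}\Big/\binom nu\le C2^jn^{-u},\qquad
n^{-q}\sum_{k,l}\prod_i|\K(f_i)_{kl}|\le B^2 .
\]
By (\ref{phi}) and the Cauchy--Schwarz inequality,
\[
\sum_{j\ge1}\binom{n-q}{j}(\bar\phi_k\bar\phi_l)^{n-q-j}(2|V_{kl}|)^j\le2n|V_{kl}|(1-\lambda^2/n)^{n-5}\le C_\omega e^{-\lambda^2/2}/n .
\]
In the term $j=0$ of $U_\omega-e^{-\lambda^2}U$, coordinate $k$ has weight $\bar\phi_k^{n-q}-e^{-\lambda^2}$, which is at most $C_\omega e^{-\lambda^2/4}/n$ in absolute value. For $U$ itself only $j=0$ occurs, with weight one. This proves the first two bounds.

The same estimates give $E(\Pi_k^I-e^{-\lambda^2})^2\le C_\omega e^{-\lambda^2/2}/n$. By independence, the square of the left side of (\ref{single}) is at most this bound times $\sum_{k,l}(Ef_kf_l)^2$. \hfill$\Box$

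\medskip
For $\omega\in\Omega$, let $\tilde\mu_k=E(x_k\phi_k)/\bar\phi_k$, so that $|\tilde\mu_k|\le C_\omega/n$. From now on $f$ denotes the centered vector with coordinates $f_k=(x_k-\tilde\mu_k)\phi_k$. Put $y_k=1+x_k^2$ and $u_k=\min(y_k,n)^{1/2}$. Expand $\phi_k$ in powers of $W(x_k)/n\le\lambda^2y_k/n$, and center each term. This gives
\begin{equation}\label{taylor}
f=x+n^{-1}P+\rho,\qquad \rho=n^{-h}Q+\tilde\rho,
\end{equation}
where $P,Q,\rho,\tilde\rho$ have mean zero. Here $P_k$ and $Q_k$ are polynomials in $x_k$ of degrees at most $2h-1$ and $2h+1$, with coefficients bounded by $C_\omega$. The leading coefficient of $Q_k$ is $(-s^2)^h/h!$, and
\begin{equation}\label{rem}
|\rho_k|\le C_\omega n^{-h}y_k^hu_k,\qquad|\tilde\rho_k|\le C_\omega n^{-h-1}y_k^{h+3/2}.
\end{equation}
The first bound uses $|e^{-v}-\sum_{j<h}(-v)^j/j!|\le C\min(v^h,v^{h-1})$ for $v\ge0$.

The vector $\rho$ contains the powers that (\ref{model}) does not control. The next lemma bounds their effect using only $4h$ moments.

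\begin{lem}\label{l3}
Let $J=1(|\eta|\le n^{1/4})$ and $\e=n^{-1}P\Delta+J\rho\Delta$. Then
\[
\N(f-x)^2+\N(\e)^2\le C_\omega r(\kappa+1/n).
\]
\end{lem}
{\it Proof.} Lemma \ref{l1} gives $\N(n^{-1}P)^2+\N(n^{-1}P\Delta)^2\le C_\omega r/n$. Let $w$ be either $1$ or $J(\eta^2+\sigma^2)$. By (\ref{rem}) and $2u_ku_l\le u_k^2+u_l^2$, we have $|Ew\rho_k\rho_l|\le C_\omega n^{-2h}(A_{kl}+A_{lk})$, where
\[
A_{kl}=E(y_k^h)\,E(wy_l^hu_l^2)+\cov(y_k^h,\,wy_l^hu_l^2).
\]
The first term is bounded, because $u_l^2\le y_l$ and $2h+4\le4h$. For the second, we use $\|\cov(V_1,V_2)\|_F^2\le\|\cov(V_1)\|_\op E\|V_2\|^2$ for random vectors $V_1,V_2$. Lemma \ref{l1}(a) bounds the covariance matrix of $(y_k^h)_k$ by $Cr$. Also $E(wy_l^hu_l^2)^2\le Cn^3$, since $w\le C\sqrt n$ and $u_l^2\le n$. As $h\ge2$,
\[
\|Ew\rho\rho'\|_F\le C_\omega n^{-2h}(p+n^{3/2}\sqrt{rp})\le C_\omega(\tau+\sqrt{r\tau/n})\le C_\omega(\tau+r/n).
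\]

It remains to bound the mean
\[
E(J\rho\Delta)=n^{-h}E(\eta Q)+E(\eta\tilde\rho)-E\{(1-J)\eta\rho\}.
\]
The first vector has squared norm at most $C_\omega n^{-2h}r$, by Lemma \ref{l1}(c). By (\ref{rem}) and $1-J\le\eta^2/\sqrt n$, each coordinate of the other two is at most $C_\omega n^{-h-1/2}$ in absolute value. This again uses moments of order $2h+4$ only. So $n\|E(J\rho\Delta)\|^2\le C_\omega(r/n+\tau)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}
Let $v_k$ be the sample variance of predictor $k$ with divisor $n$. Write $T_n^0=\sum_kq_k$, where $q_k$ is the contribution of that predictor. Then $T_n=(1-1/n)\sum_kq_k/v_k$. Multiplying out the summand gives
\begin{equation}\label{T0}
T_n^0=U[x\Delta,x\Delta]-2U[x\Delta,x,\Delta\one]+U[x,x,\Delta\one,\Delta\one],
\end{equation}
where $\one$ is the vector of ones. By Lemma \ref{l2}, the first term is $O_p\{r(1+\nu)/n\}$ and the other two are $O_p\{n^{-3/2}r(1+\nu)\}$.

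Apply (\ref{laplace}) with $I=\{1,\dots,n\}$. The Cauchy--Schwarz inequality gives $|q_k|\le Cv_k\hat\sigma^2$. By (\ref{tail}), the region $\Omega^c$ contributes at most
\[
C\hat\sigma^2\sum_k(v_ke^{-cn}+1_{E_k^c})=O_p(pe^{-cn})=O_p(\tau/n^2).
\]
On $\Omega$, we use that $q_k$ is unchanged when $x_k$ is replaced by $x_k-\tilde\mu_k$. With $\phi=(\phi_k)_k$,
\[
\sum_kq_k\Pi_k^I=U_\omega[f\Delta,f\Delta]-2U_\omega[f\Delta,f,\phi\Delta]+U_\omega[f,f,\phi\Delta,\phi\Delta].
\]
With probability $1-O(1/n)$, all observations have $J=1$, since $E\eta^8\le C$. On this event $f\Delta=x\Delta+\e$ for every observation and every $\omega$, so we make this replacement. Lemma \ref{l3} gives $\N(x\Delta+\e)^2+\N(f)^2\le C_\omega r(1+\nu+\kappa)$. Also $\LL(\phi\Delta)\le C_\omega$, because $|E\phi_k\Delta|=|E(\phi_k-1)\Delta|\le C_\omega/n$. By Lemma \ref{l2}, the last display differs from $e^{-\lambda^2}U[x\Delta+\e,x\Delta+\e]$ by a term whose $L^2$ norm is at most
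\[
C_\omega e^{-\lambda^2/4}n^{-3/2}r(1+\nu+\kappa).
\]
Integrating, and using Minkowski's inequality, we obtain
\begin{equation}\label{key1}
T_n-T_n^0=\int_\Omega e^{-\lambda^2}\{2U[x\Delta,\e]+U[\e,\e]\}\,d\omega+O_p\{n^{-3/2}r(1+\nu+\kappa)\}.
\end{equation}
The factors $1-1/n$ and $\int_\Omega e^{-\lambda^2}d\omega=1-O(e^{-cn})$ have been absorbed into the error. By Lemmas \ref{l2} and \ref{l3}, the integral has $L^2$ norm at most
\[
C(r/n)\{\sqrt{(1+\nu)(\kappa+1/n)}+\kappa+1/n\}.
\]
This proves the first bound in (\ref{bounds}).

We treat $H=H(1,2,3,4)$ in the same way. Since $|(x_{1k}-x_{2k})(x_{3k}-x_{4k})|\le Cnv_k$, the region $\Omega^c$ contributes at most $Cnpe^{-cn}$ in $L^2$. On $\Omega$, the product $(x_{1k}-x_{2k})(x_{3k}-x_{4k})\Pi_k^I$ is a sum of four terms $\pm f_k(i)f_k(j)\Pi_k^{I\setminus\{i,j\}}$. Thus (\ref{single}) gives
\begin{equation}\label{key2}
\Big\|H-\frac12\int_\Omega e^{-\lambda^2}\{f(1)-f(2)\}'\{f(3)-f(4)\}\,d\omega\Big\|_2\le Cn^{-1/2}r(1+\kappa).
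\end{equation}
For centered vectors, $\|f_1(1)'f_2(3)\|_2\le\N(f_1)\N(f_2)$. So Lemma \ref{l3} gives $\|H-H^0\|_2\le Cr(\sqrt\kappa+\kappa+n^{-1/2})$. Now $\hat r$ and $\hat r_0$ are the root mean squares of $H$ and $H^0$ over quadruples. The triangle inequality and exchangeability give $\|\hat r-\hat r_0\|_2\le\|H-H^0\|_2$, which proves the second bound.

Under (\ref{local}) we have $\hat\sigma^2\cp\sigma^2$ and $\nu=o(\sqrt n)$. In case (i), $\kappa\to0$, so $n(T_n-T_n^0)/r=o_p(1+\nu)$. The claims follow from (\ref{oracle}) along subsequences on which $\nu$ converges in $[0,\infty]$. In case (ii), $\kappa=O(n^{-1/2})$, so $\kappa\nu\to0$ and $n(T_n-T_n^0)/r=o_p(1)$. \hfill$\Box$

\subsection{Proof of Proposition \ref{pr1}}
The event $\bigcap_kE_k$ has probability at least $1-2pe^{-cn}\to1$. On this event, (\ref{laplace}) with $n'=n-4$ shows that $\tilde T_n$ equals $1+O(1/n)$ times
\[
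\int\big\{U_\omega[x\Delta,x\Delta,\one,\one]-2U_\omega[x\Delta,x,\Delta\one,\one]+U_\omega[x,x,\Delta\one,\Delta\one]\big\}\,d\omega .
\]
By (\ref{tail}), $\Omega^c$ contributes $O_p(pe^{-cn})=o_p(n^{-2})$. With $U$ in place of $U_\omega$, the integrand is $T_n^0$. Since $\LL(\one)=\sqrt n$, each of the three terms has $B\le Cr(1+\nu)/n$ in Lemma \ref{l2}. Hence $\tilde T_n-T_n^0=O_p\{n^{-3/2}r(1+\nu)\}$.

For $\tilde r$, apply (\ref{single}) to the vector $x$, with $I$ the complement of the quadruple. Together with (\ref{tail}), this shows that the leave-out version of $H$ differs from $H^0$, on $\bigcap_kE_k$, by a term of $L^2$ norm $O(r/\sqrt n)$. Hence $\tilde r-\hat r_0=O_p(r/\sqrt n)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
Direct calculation gives $r^2\sim p$, $\|R\|_\op\le2+\sqrt{p/n}=o(r)$ and $\|d\|^2=\theta^2\{1+(p-1)\varrho\}$. This yields (C2) and the formula for $\nu$. The two left sides in (\ref{local}) are at most $\theta^2$ and $\theta^2\|R\|_\op^2$, so (\ref{local}) holds.

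We regard $\xi$ as part of an observation. Put $\jj=(1,\dots,1,0)'$ and $\vartheta=\gamma s^{2h}/(h!\,n^h)$. We claim that
\begin{equation}\label{hidden}
f=x+\vartheta\xi\jj+\e^*,\qquad \N(\e^*)^2+\N(\e^*\Delta)^2\le C_\omega r(1+\kappa)/n .
\end{equation}
By (\ref{taylor}), $\e^*$ is the sum of the following vectors.
\begin{itemize}
\item The vector $n^{-1}P$ satisfies the bound by Lemma \ref{l1}.
\item The vectors $\tilde\rho$ and $n^{-h}(Q_k(x_k)-Q_k(z_k))_k$ have coordinates of $L^4$ norm at most $C_\omega n^{-h-1}$. This holds because the marginals are normal and $\sqrt\varrho\le1/n$. They contribute at most $C_\omega npn^{-2h-2}=C_\omega\tau/n$.
\item For $k<p$, (\ref{gdef}) gives $E\{n^{-h}Q_k(z_k)\mid\xi\}=\vartheta\xi$. So the variables $n^{-h}Q_k(z_k)-\vartheta\xi$ are independent and centered given $(\xi,z_p,\varepsilon)$. They contribute at most $C_\omega n^{-2h}\sqrt p$.
\item The remaining coordinate $n^{-h}Q_p(z_p)$ contributes at most $C_\omega n^{1-2h}$.
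\end{itemize}
This proves (\ref{hidden}).

In (\ref{key1}) we may replace $\e$ by $(f-x)\Delta$, since they agree with probability tending to one. The sign $\xi$ is independent of $\Delta$, so $\N(\vartheta\xi\Delta\jj)^2\le C_\omega r\kappa$. By Lemma \ref{l2} and $\nu=o(\sqrt n)$, all terms containing $\e^*$ are $o_p\{r(1+\kappa)/n\}$. By (\ref{laplace}), $\int e^{-\lambda^2}\vartheta\,d\omega=\gamma n^{-h}$ and $\int e^{-\lambda^2}\vartheta^2d\omega=bn^{-2h}$, and restricting to $\Omega$ causes an exponentially small relative error. Therefore
\[
T_n-T_n^0=2\gamma n^{-h}U[x\Delta,\xi\Delta\jj]+bn^{-2h}U[\xi\Delta\jj,\xi\Delta\jj]+o_p\{r(1+\kappa)/n\}.
\]
Let $\zeta_n=n^{-1/2}\sum_i\xi_i\Delta_i$. The second $U$-statistic is $(p/n)\{\zeta_n^2-1+o_p(1)\}$. The first is $(\jj'd)\zeta_n/\sqrt n$ plus a degenerate $U$-statistic with variance at most $Cn^{-2}\jj'R\jj=o(pr/n^2)$. Since $\jj'd=\{(p-1)(\|d\|^2-\theta^2)\}^{1/2}$, we have
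\[
(n/r)\,n^{-h-1/2}\,\jj'd=\sqrt{\kappa\nu}+o(\sqrt\kappa).
\]
This proves the expansion of $T_n$, with $Z_n=(nT_n^0/r-\nu)/\sqrt2$.

For the joint limit, write $T_n^0$ as a quadratic form $\mathbf\Delta'A\mathbf\Delta$ in $\mathbf\Delta=(\Delta_i)_{i\le n}$, where the symmetric matrix $A$ depends only on the predictors. Let $u=n^{-1/2}(\xi_i)_{i\le n}$, a unit vector. We have $E(x\xi)=0$ and $\xi^2=1$, so $\N(x\xi)^2=r$. Lemma \ref{l2}, applied to (\ref{T0}) and its polarization, gives
\begin{equation}\label{uAu}
u'Au=O_p(r/n^2),\qquad u'A\mathbf\Delta=O_p(n^{-3/2}r\sqrt{1+\nu}).
\end{equation}
Replace the error vector $\varepsilon$ by $\varepsilon^*=\varepsilon+(Z^*-u'\varepsilon)u$, where $Z^*$ is a new standard normal variable. The modified sample has the original distribution and is independent of $u'\varepsilon\sim N(0,1)$. By (\ref{uAu}), the replacement changes $Z_n$ by $o_p(1)$. Since $\zeta_n=u'\varepsilon+o_p(1)$, the joint limit follows from (\ref{oracle}).

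Finally, let $H^\xi=\frac12(\xi_{i_1}-\xi_{i_2})(\xi_{i_3}-\xi_{i_4})$. By (\ref{key2}), (\ref{hidden}) and $\jj'R\jj=o(pr)$,
\[
\|H-H^0-b\tau H^\xi\|_2=o\{r(1+\kappa)\}.
\]
Average over quadruples. The mean of $(H^0)^2$ is $r^2\{1+o_p(1)\}$, and the mean of $(H^\xi)^2$ tends to one in probability. The mean of $H^0H^\xi$ is $nu'Au=O_p(r/n)$. This gives the expansion of $\hat r^2$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
The idea is to hide a block of correlated predictors among sparse predictors whose sparse part happens to vanish in the sample. We use moment matching with Chebyshev polynomials, as Wu and Yang (2019) do for the number of unseen species. Notation in this subsection is local.

{\it Sparse distributions.} Fix $t_0\in(0,1/4]$ with $48\sqrt{t_0}<c$. Put $\ell=2/t_0^3$ and $(y_1,y_2,y_3)=(1,\ell,\ell^2)$. For $t\in[t_0,1]$, the point $(\ell t,\ell^4t^3)$ lies in the triangle with vertices $(y_j,y_j^3)$. Indeed, its abscissa is in $[2,\ell]$, where the lower edge has height at most $\ell^3$ and the upper edge has height at least $\ell^4$. Its barycentric coordinates $q_j(t)$ are therefore nonnegative, and they are cubic polynomials in $t$.

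Let $F_t$ give mass $tq_j(t)/(2y_j)$ to each of $\pm\sqrt{y_j}$, and the remaining mass to zero. Its mean is zero, and its moments of orders $2,4,8$ are $t,\ell t^2,\ell^4t^4$. Thus the standardized version has $m_4=\ell$ and $m_8=\ell^4$ for every $t\in[t_0,1]$. At $t=0$ the same formula gives the point mass at zero. The probabilities of $F_t^{\otimes n}$ are polynomials in $t$ of degree at most $4n$.

{\it Matching priors.} Let $\mathcal T$ be the Chebyshev polynomial of degree $4n$ for the interval $[t_0,1]$, and let $t_1,\dots,t_{4n+1}$ be its extremal points. Lagrange interpolation gives weights $a_j$ such that $G(0)=\sum_ja_jG(t_j)$ for every polynomial $G$ of degree at most $4n$. Both $a_j$ and $\mathcal T(t_j)$ alternate in sign. Hence
\[
\sum_j|a_j|=|\mathcal T(0)|\le\Big(\frac{1+\sqrt{t_0}}{1-\sqrt{t_0}}\Big)^{4n}\le K:=\lceil e^{12n\sqrt{t_0}}\rceil .
\]
With $\delta_t$ the point mass at $t$, define
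\[
\pi_0=\frac{\sum_ja_j^+\delta_{t_j}}{\sum_ja_j^+},\qquad \pi_1=\pi_0+\frac1K\Big(\delta_0-\sum_ja_j\delta_{t_j}\Big).
\]
Both are probability measures. The first is supported on $[t_0,1]$, the second has mass $1/K$ at zero, and
\begin{equation}\label{match}
\int F_t^{\otimes n}\,d\pi_0(t)=\int F_t^{\otimes n}\,d\pi_1(t).
\end{equation}

{\it The predictors.} Take $M=\lceil\sqrt n\rceil K$ groups of $K^3+1$ predictors. Then $p\asymp\sqrt nK^4$, and $p\le e^{cn}$ for large $n$. Group $j$ consists of $w_j$ and
\[
X_{jk}=V_{jk}+p^{-2}(w_j+w_{jk}),\qquad k=1,\dots,K^3 .
\]
Here $w_j,w_{jk}\sim F_1$ and $V_{jk}\sim F_{t_{jk}}$ are independent, and $t_{jk}\in\{0,t_1,\dots,t_{4n+1}\}$. The factors are $w_j$, $w_{jk}$ and, when $t_{jk}>0$, $V_{jk}/\sqrt{t_{jk}}$. So (\ref{model}) holds and $\Sigma$ is positive definite.

Call $X_{jk}$ pure if $t_{jk}=0$, and let $Z_j$ be the number of pure predictors in group $j$. Pure predictors in a group have correlation $1/2$ with each other and $1/\sqrt2$ with $w_j$. All other correlations are $O(p^{-2})$. Hence
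\begin{equation}\label{rr}
r^2=p+\sum_j\{Z_j(Z_j-1)/4+Z_j\}+o(1),\qquad\|R\|_\op\le2+\max_jZ_j .
\end{equation}
Call group $j$ active if $K^2/2\le Z_j\le2K^2$, and inactive if $Z_j=0$. If its parameters $t_{jk}$ are drawn independently from $\pi_0$, the group is inactive. If they are drawn from $\pi_1$, it is active with probability at least $1-2e^{-K^2/8}$, by Chernoff's bound. By (\ref{match}), the $n$ observed rows of the group have the same mixture distribution in the two cases.

{\it Proof of (i).} Let $\mathcal P_n$ consist of the distributions with one active group $J$ and all other groups inactive. Let $\beta_P$ have coefficient $\theta=n^{-1/3}$ on $w_J$ and zero elsewhere. By (\ref{rr}), $r\asymp n^{1/4}K^2$ and $\|R\|_\op=O(K^2)$, so (C2) holds. The left sides in (\ref{local}) are $\theta^2$ and $O(\theta^2K^4)=o(r^2/n)$. Also $\|D^{-1/2}\Sigma\beta_P\|^2\asymp\theta^2K^2$, so $\nu\asymp n^{1/12}$.

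Draw $J$ uniformly, and use $\pi_1$ in group $J$ and $\pi_0$ elsewhere. This prior gives $\mathcal P_n$ probability $1-o(1)$. Under it, the matrix of predictors is independent of $J$. Let ${\bf w}_j$ and ${\bf Y}$ be the observed columns of $w_j$ and of the response. The likelihood ratio of the alternative mixture to the null mixture is
\[
\Lambda=\frac1M\sum_{j=1}^M\exp(\theta{\bf w}_j'{\bf Y}-\theta^2\|{\bf w}_j\|^2/2).
\]
Since the $w_j$ are independent, symmetric and bounded by $\ell$,
\[
E_0\Lambda^2=\frac1{M^2}\sum_{j,j'}E\exp(\theta^2{\bf w}_j'{\bf w}_{j'})\le\frac{e^{n\theta^2\ell^2}}{M}+e^{n\theta^4\ell^4/2}\to1 .
\]
The total variation distance between the two mixtures therefore tends to zero, which proves (i).

{\it Proof of (ii).} Let $\mathcal Q_n$ consist of the distributions in which all groups are inactive or all groups are active. By (\ref{rr}), $r^2=p+o(1)$ in the first case and $r^2\ge pK/32$ in the second, and (C2) holds in both. Compare the priors that use $\pi_0$ in every group and $\pi_1$ in every group. They are concentrated on these two cases up to probability $2Me^{-K^2/8}\to0$, and they give the data exactly the same distribution. An estimator within a factor two of $r^2$ would distinguish the two cases. So its two error probabilities sum to at least $1-o(1)$. \hfill$\Box$

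\section*{\small References}
{\footnotesize
\begin{description}
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\it Statistica Sinica}, {\bf 6}, 311--329.
\item Chen, S. X., Zhang, L.-X. and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. {\it Journal of the American Statistical Association}, {\bf 105}, 810--819.
\item Feng, L. (2015). Scalar-invariant test for high-dimensional regression coefficients. arXiv:1502.04528.
\item Feng, L. and Sun, F. (2015). A note on high dimensional two sample mean test. arXiv:1502.05455.
\item Feng, L., Zou, C., Wang, Z. and Zhu, L. (2015). Two-sample Behrens--Fisher problem for high-dimensional data. {\it Statistica Sinica}, {\bf 25}, 1297--1312.
\item Fuchs, A., Joffe, A. and Teugels, J. (2002). Expectation of the ratio of the sum of squares to the square of the sum: exact and asymptotic results. {\it Theory of Probability and Its Applications}, {\bf 46}, 243--255.
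\item Goeman, J., Finos, L. and van Houwelingen, J. C. (2011). Testing against a high-dimensional alternative in the generalized linear model: asymptotic type I error control. {\it Biometrika}, {\bf 98}, 381--390.
\item Gregory, K. B., Carroll, R. J., Baladandayuthapani, V. and Lahiri, S. N. (2015). A two-sample test for equality of means in high dimension. {\it Journal of the American Statistical Association}, {\bf 110}, 837--849.
\item Jiang, T. and Li, P. (2021). Mean test with fewer observation than dimension and ratio unbiased estimator for correlation matrix. arXiv:2108.06892.
\item Park, J. and Ayyala, D. N. (2013). A test for the mean vector in large dimension and small samples. {\it Journal of Statistical Planning and Inference}, {\bf 143}, 929--943.
\item Srivastava, M. S. and Du, M. (2008). A test for the mean vector with fewer observations than the dimension. {\it Journal of Multivariate Analysis}, {\bf 99}, 386--402.
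\item Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. {\it Electronic Journal of Statistics}, {\bf 6}, 38--90.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it The Annals of Statistics}, {\bf 47}, 857--883.
\item Zhong, P.-S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. {\it Journal of the American Statistical Association}, {\bf 106}, 260--274.
\item Zhou, T. and Yin, Y. (2026). When standardization spreads factor variation across the spectrum. arXiv:2610.30082.
\end{description}}
\end{document}
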